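# Faster American Option Pricing using Column Sweeps of Nonlinear Stencils

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahmad, Browne, Chowdhury, Das, Huang, and Zhu compute $T$-step American option prices in $O(T\log^2T)$ work and $O(T)$ span. They treat the call under the binomial and trinomial models and the put under an explicit Black-Scholes-Merton scheme. We improve both bounds for all three problems when the market parameters are fixed as $T$ grows. We assume a positive dividend yield and a nonnegative interest rate for the calls, and a positive interest rate and a fixed stable mesh ratio for the put. Costs are counted in arithmetic operations.

The exact $T$-step price can be computed in $T\log^{1+o(1)}T$ work and $\sqrt T\log^{1+o(1)}T$ span. To within any additive error $\varepsilon$, it can be computed in $O(\sqrt T\log^4(T/\varepsilon))$ work, or in $O(\sqrt T\log^{11}(T/\varepsilon))$ work and $O(\log^7(T/\varepsilon))$ span. Thus inverse-polynomial accuracy needs only sublinear work and polylogarithmic span.

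## 1 Introduction

An ***American option*** allows its holder to buy (***call***) or sell (***put***) an asset at a strike price $K$ at any time until it expires. Its value also depends on the stock price $S$, the risk-free rate $R$, the volatility $V$, the dividend yield $Y$, and the time to expiration $E$. Tree and finite-difference methods divide $E$ into $T$ steps and fill in a space-time grid. Each cell receives the larger of its exercise value and a linear combination of neighboring cells. Nested loops do this in $\Theta(T^2)$ work.

Ahmad et al. [1] reduced the cost to $O(T\log^2T)$ work and $O(T)$ span. They follow the divider between the ***red*** (continuation) and ***green*** (exercise) cells, and apply the FFT-based linear stencil algorithm of [2] to red trapezoids. Bentley et al. [3] and Gregory [6] have since extended FFT-based stencil algorithms to varying coefficients and more general moving regions. Their bounds for a boundary discovered during the computation are no better than those of [1], which to our knowledge remain the best for these pricing problems.

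**Contributions.** We give three deterministic algorithms, summarized in Table 1. Each applies to the call under the binomial and trinomial models with $R\ge0$ and $Y>0$. Each also applies to the put under the explicit Black-Scholes-Merton scheme with $R>0$ and a fixed mesh ratio in $(0,1/2)$. (If $Y=0$, early exercise of a call gains nothing and the stencil is linear.)

*Table 1. Cost of computing the $T$-step price. Here $0<\varepsilon\le1/2$ and $L=\log(T/\varepsilon)$.*

| Algorithm | Error | Work | Span |
|---|---|---|---|
| Nested loop | $0$ | $\Theta(T^2)$ | $\Theta(T\log T)$ |
| Ahmad et al. [1] | $0$ | $O(T\log^2T)$ | $O(T)$ |
| Theorem 2.5 | $0$ | $T\log^{1+o(1)}T$ | $\sqrt T\log^{1+o(1)}T$ |
| Theorem 2.9 | $\varepsilon$ | $O(\sqrt T L^4)$ | $O(\sqrt T L^4)$ |
| Theorem 2.14 | $\varepsilon$ | $O(\sqrt T L^{11})$ | $O(L^7)$ |

The error is measured from the $T$-step price itself, so it may be far smaller than the discretization error. As in [1], arithmetic operations, comparisons, and elementary functions have unit cost. Unlike those of [1], our hidden constants depend on the market parameters and the mesh ratio.

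A greedy scheduler runs in time $O(\text{work}/p+\text{span})$ on $p$ cores, so Table 1 has the following consequence.

**Proposition 1.1.** *Under the assumptions above, the exact algorithm runs in $o((T\log^2T)/p+T)$ time, uniformly in $p$. For $\varepsilon=T^{-O(1)}$, the last algorithm runs in $O((\sqrt T\log^{11}T)/p+\log^7T)$ time.*

**How These Algorithms Relate to Earlier Work.** We traverse the grid by price levels instead of time steps, treating the whole history of a level as one power series. Only $O(\sqrt T)$ levels matter. Several ingredients have precedents.

- The sweep is a power-series analogue of the projected elimination of Brennan and Schwartz [4], which handles a single implicit time step.
- Its interpretation as a flow of mass is a discrete form of the link between optimal stopping and the Stefan problem [11]. The binomial exercise boundary was studied earlier by Kim and Byun [9].
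- The exact algorithm uses van der Hoeven's online multiplication [7].
- Sums of exponentials are a standard way to compress heat kernels [8], including in free-boundary solvers [13]. Our choice of nodes follows the idea of Newman [12].
- The parallel iteration is a discrete relative of Evans's heat-balance iteration [5], evaluated by parallel prefix [10].

The main new estimate shows that this iteration contracts on time windows so long that $O(\log^4T)$ of them cover all $T$ steps.

**Implications for Nonlinear Stencil Computations.** The algorithms use only the conditions in Definition 2.1. They therefore apply to every three-point obstacle stencil that meets those conditions, whether or not it comes from finance.

## 2 American Call Option under the Binomial Option Pricing Model

### 2.1 Binomial Option Pricing Model (BOPM)

Write $x^+=\max(x,0)$. Let $v_n(k)$ be the option value at price level, or ***column***, $k\in\mathbb Z$ when $n$ steps remain. All three models have the form
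$$v_0=g^+,\qquad v_n=\max(g,Pv_{n-1}),\qquad (Pv)(k)=a\,v(k-1)+b\,v(k)+c\,v(k+1).\tag{1}$$
The goal is to compute $v_T(k_*)$ for a given column $k_*$.

For BOPM, let $\Delta t=E/T$, $u=e^{V\sqrt{\Delta t}}$, and $p_u=(e^{(R-Y)\Delta t}-u^{-1})/(u-u^{-1})$. Then
$$g(k)=Su^{k-k_*}-K,\qquad (a,b,c)=e^{-R\Delta t}(1-p_u,\ 0,\ p_u).$$

In every model, put $q_k=v_0(k)-(Pv_0)(k)$.

**Definition 2.1.** A family of problems (1), indexed by $T$, is ***regular*** if, after shifting the column index, the following hold for a given integer $D=\Theta(\sqrt T)$.

- **(R1)** $a,c=\Theta(1)$, $b\ge0$, $|a-c|=O(T^{-1/2})$, and $0\le1-a-b-c=O(1/T)$.
- **(R2)** $q_k=0$ for $k<-D$, $q_k\le0$ for $k\le0$, and $q_k>0$ for $k\ge1$. Also $\sum_{k\le D}q_k\ge0$ and $|k_*|\le D$.
- **(R3)** $|q_k|=O(1)$ for $|k|\le D$, $q_j=O(q_k)$ uniformly for $1\le j\le k\le D$, and $q_2=\Omega(T^{-2})$.

**Lemma 2.2.** *Let $R\ge0$ and $Y>0$. Suppose that (R1) holds, that $g(k)=Su^{k-k_*}-K$ with $\ln u=\Theta(T^{-1/2})$, and that*
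$$a+b+c=e^{-R\Delta t},\qquad a/u+b+cu=e^{-Y\Delta t}.$$
*Then the problem is regular. In particular, the BOPM call is regular.*

*Proof.* Let $k_s$ be the first column with $g>0$. It is within $O(\sqrt T)$ of $k_*$. With $\bar q=g-Pg$, we have
$$q_k=\begin{cases}0,&k<k_s-1,\\ -c\,g(k_s),&k=k_s-1,\\ \bar q_k+a\,g(k_s-1)\le\bar q_k,&k=k_s,\\ \bar q_k,&k>k_s.\end{cases}\tag{2}$$
Both $g(k_s)$ and $|g(k_s-1)|$ are $O(T^{-1/2})$, and
$$\bar q_k=Su^{k-k_*}(1-e^{-Y\Delta t})-K(1-e^{-R\Delta t})\ge-KR\Delta t.$$
From $k_s$ onward, $q_k$ increases by $\Omega(T^{-3/2})$ per column. It therefore becomes positive within $O(\sqrt T)$ columns, and its negative terms have total magnitude $O(T^{-1/2})$.

Give the first positive column the index 1. Then $q_2=\Omega(T^{-3/2})$ and $q_1+\dots+q_D=\Omega(D^2T^{-3/2})$. Taking $D$ to be a large enough multiple of $\sqrt T$ gives (R2) and (R3). For BOPM, (R1) holds because $p_u=1/2+O(T^{-1/2})$. ∎

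The shift and the values $q_k$ for $|k|\le D$ can be found in $O(\sqrt T)$ work and $O(\log T)$ span. The rest of this section uses only regularity. We assume that $T$ exceeds a suitable constant, since nested loops handle the other cases.

### 2.2 Properties of the Red-Green Divider

We identify a sequence $f[0],f[1],\dots$ with the series $f(z)=\sum_nf[n]z^n$. Put
$$\sigma=\sqrt{ac},\quad \beta=\sqrt{a/c},\quad h_k=\beta^{-k}q_k,\quad H_k=\sum_{j=1}^kh_j,\quad M=\sum_{k\le0}|h_k|.$$
By (R1), $\beta^k=\Theta(1)$ for $|k|\le D$. Hence (R3) also holds for $h_k$, and $M,H_D=O(\sqrt T)$.

Consider the walk that moves left or right with probability $\sigma$ each, stays with probability $b$, and is otherwise killed. By (R1), the killing probability $1-b-2\sigma$ is nonnegative and $O(1/T)$. Let $\xi\in\{1,2,\dots,\infty\}$ be the time it takes to first reach the next column on the right, and let $\lambda[n]=\Pr(\xi=n)$. Conditioning on the first step gives $\lambda=z(\sigma+b\lambda+\sigma\lambda^2)$. Thus
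$$\sigma(\lambda+\lambda^{-1})=z^{-1}-b,\qquad \lambda(z)=\frac{2\sigma z}{1-bz+\sqrt{(1-bz)^2-4\sigma^2z^2}}.\tag{3}$$

The next lemma replaces the $T$ time steps of (1) by $O(\sqrt T)$ column steps.

**Lemma 2.3.** *Let $F_k=0$ for $k<-D$, and otherwise let*
$$F_k[n]=\big((\lambda F_{k-1})[n]-h_k\big)^+\qquad(n\ge0).\tag{4}$$
*Then each $F_k$ is nondecreasing in $n$, $F_k=0$ for $k\ge D$, and*
$$v_n(k)=v_0(k)+\beta^kW_k[n],\qquad\text{where }W_k=\frac1\sigma\sum_{j\ge k}\lambda^{j-k+1}F_j.\tag{5}$$

*Proof.* The update (4) maps nonnegative nondecreasing sequences to sequences of the same kind.

The series $\beta\lambda$ is the first-passage law of the walk that moves right with probability $a$, stays with probability $b$, and moves left with probability $c$. Its coefficients therefore sum to at most 1. Induction and the signs in (R2) give $\beta^kF_k[n]\le(-\sum_{j\le k}q_j)^+$, which vanishes for $k\ge D$.

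Since $Pv_n\ge0$, we have $v_{n+1}-v_0=(P(v_n-v_0)-q)^+$. Also $W_k[0]=0$. So it suffices to prove
$$W_k[n+1]=\big((\sigma W_{k-1}+bW_k+\sigma W_{k+1})[n]-h_k\big)^+.\tag{6}$$
By definition, $F_k=\sigma(W_k/\lambda-W_{k+1})$. Together with (3), this gives
$$W_k[n+1]-(\sigma W_{k-1}+bW_k+\sigma W_{k+1})[n]+h_k=F_k[n]-(\lambda F_{k-1})[n]+h_k.$$
The right side is nonnegative by (4). If it is zero, (6) follows from $W_k\ge0$. If it is positive, then $F_k[n]=0$ and $h_k>0$, so $k\ge1$. In that case $F_k$ vanishes on $[0,n]$, and by (4) so does every $F_j$ with $j>k$. Since $\lambda[0]=0$, we get $W_k[n+1]=0$, and (6) holds again. ∎

Thus a column $k\ge1$ keeps its exercise value until $F_k$ becomes positive, and the divider never passes column $D$. We will also need four estimates on $\lambda$.

**Lemma 2.4.** *There are constants $\kappa_1,\kappa_2$ such that the following hold for all integers $d\ge1$ and $1\le n\le T$.*

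*(a) $\lambda^d=\int\frac z{1-xz}\,\nu_d(\mathrm dx)$ for a signed measure $\nu_d$ on $[-1,1]$ of total variation at most 1.*

*(b) $\mathbb E\min(2\xi,n)\le\kappa_1\sqrt n$.*

*(c) $\sum_{i\le n}\lambda^d[i]\le e^{-d^2/(2n)}$.*

*(d) $n\lambda^d[n]\le\kappa_2\ln T\sum_{i\le n}\lambda^d[i]+T^{-9}$.*

*Proof.* Let $p_i(d)$ be the probability that the walk is alive with displacement $d$ at time $i$. With $x(\vartheta)=b+2\sigma\cos\vartheta$,
$$p_i(d)=\frac1\pi\int_0^\pi x(\vartheta)^i\cos(d\vartheta)\,\mathrm d\vartheta=O\big((i+1)^{-1/2}\big),$$
because $|x(\vartheta)|\le1-\sigma\sin^2\vartheta$. Lagrange inversion and integration by parts give, for all $i\ge1$,
$$\lambda^d[i]=\frac di\,p_i(d)=\frac{2\sigma}\pi\int_0^\pi x(\vartheta)^{i-1}\sin\vartheta\,\sin(d\vartheta)\,\mathrm d\vartheta.$$
This proves (a) and shows that $\lambda[i]=O(i^{-3/2})$.

By (3), $y=\Pr(\xi=\infty)$ satisfies $\sigma y^2=(1-b-2\sigma)(1-y)$. So $y=O(T^{-1/2})$, and (b) follows. Part (c) is Hoeffding's maximal inequality.

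For (d), let $G=\max_{i\le n}i\lambda^d[i]$ be attained at $n_0\ge1$. If $d^2>20n_0\ln T$, then $G\le T^{-9}$ by (c). Otherwise, decompose according to the first visit to $d$. For every real $r\in(0,n_0/2]$,
$$G=d\sum_{i\le n_0}\lambda^d[i]\,p_{n_0-i}(0)\le O(d)\left(\frac1{\sqrt r}\sum_{i\le n}\lambda^d[i]+\frac{G\sqrt r}{n_0}\right).$$
The second term covers the indices with $n_0-i+1\le r$, for which $\lambda^d[i]\le2G/n_0$. Choose $r$ to be a small constant times $n_0/\ln T$. The second term then contributes at most $G/2$, and $d/\sqrt r=O(\ln T)$. ∎

### 2.3 An Exact Algorithm

We use van der Hoeven's theorem on online multiplication [7]. Over $\mathbb C$, the first $n$ coefficients of a product of two series can be computed in
$$O\big(n\log n\cdot e^{2\sqrt{\ln2\,\ln\ln n}}\big)=n\log^{1+o(1)}n$$
operations, with coefficient $r$ output before coefficient $r+1$ of either factor is read.

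**Removing Mass.** Regard the nonnegative coefficients of $(1-z)F_k$ as masses placed along the time axis. Equation (4) says that
$$(1-z)F_k=\lambda(1-z)F_{k-1}-\alpha_k.$$
For $k\le0$, $\alpha_k$ is the constant $h_k$. For $k\ge1$, it consists of the earliest $h_k$ units of mass of $\lambda(1-z)F_{k-1}$, or of all that mass if there is less. So $(1-z)F_k=-\sum_{j\le k}\lambda^{k-j}\alpha_j$. Summing a geometric series in (5) gives
$$W_{k_*}=\frac{-\lambda}{\sigma(1-z)(1-\lambda^2)}\sum_{j=-D}^{D}\lambda^{|j-k_*|}\alpha_j.\tag{7}$$
It is therefore enough to find each $\alpha_j$ modulo $z^T$.

**Partitioning Time into Blocks.** Let $B$ be the least power of two with $B\ge2D+2$. Block $i$ consists of the exponents in $[iB,(i+1)B)$. We produce each $\alpha_j$ as a sum of ***pieces*** $(j,f)$, where $f$ is a polynomial supported in one block.

Start with the pieces $(j,h_j)$ for $-D\le j\le0$, and with $k=1$ and $i=0$. Repeat the following round until $k>D$ or $iB\ge T$.

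1. Compute block $i$ of $\Psi=-\sum_{(j,f)}\lambda^{k-j}f$.
2. Using prefix sums, take the earliest mass in this block as a new piece for column $k$. Stop when the pieces of column $k$ total $h_k$ or the block is exhausted.
3. If the total has reached $h_k$, increment $k$. Otherwise increment $i$.

At the start of every round, $\Psi$ equals $\lambda(1-z)F_{k-1}$ minus the pieces already taken for column $k$, and it vanishes before block $i$. So the pieces are correct. There are $O(D+T/B)=O(\sqrt T)$ rounds.

**Computing One Block.** Define $Q_d$ for $d\in\mathbb Z$ by $Q_0=0$, $Q_1=1$, and $\sigma(Q_{d+1}+Q_{d-1})=(z^{-1}-b)Q_d$. The exponents of $Q_d$ lie in $[-|d|,0]$, and (3) gives
$$\lambda^d=Q_d\lambda-Q_{d-1}.\tag{8}$$
Using (8), we maintain Laurent polynomials $G_0,G_1$ with $\sum_{(j,f)}\lambda^{-j}f=G_0+\lambda G_1$. Adding a piece in block $i$ takes two products of length $O(B)$ and changes only blocks $i-1$ and $i$. Thus, while we work in block $i$, all blocks of $G_0$ and $G_1$ up to $i-2$ are final. Also
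$$\Psi=Q_{k-1}G_0+Q_kG_1-Q_k(\lambda G_0)-Q_{k+1}(\lambda G_1).$$
Step 1 therefore needs only blocks $i$ and $i+1$ of $G$ and $\lambda G$, for $G\in\{G_0,G_1\}$.

Write $\lambda=\lambda'+z^{3B}\sum_{r\ge0}z^{rB}\lambda_r$ and $G=\sum_{r\ge-1}z^{rB}g_r$, where $\deg\lambda'<3B$ and $\deg\lambda_r,\deg g_r<B$. The two required blocks of $\lambda'G$ take one product of length $O(B)$. The remaining part needs the polynomials $\sum_{r'+r''=r}\lambda_{r'}g_{r''}$ for $i-4\le r\le i-2$, which involve only final blocks.

To obtain them, evaluate each $g_r$ at the $2B$-th roots of unity when it becomes final. Run one online multiplication in the index $r$ for each root, and interpolate the outputs.

**Theorem 2.5.** *For every regular problem, including the BOPM call with fixed parameters, $R\ge0$, and $Y>0$, the value $v_T(k_*)$ can be computed exactly in $T\log^{1+o(1)}T$ work and $\sqrt T\log^{1+o(1)}T$ span.*

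*Proof.* The polynomials $Q_d$ with $|d|\le B$ take $O(T)$ work and $O(\sqrt T\log T)$ span. Newton iteration gives $O(T)$ coefficients of $\lambda$ in $O(T\log T)$ work and polylogarithmic span. The transforms of the $\lambda_r$ cost no more.

Apart from the online multiplications, a round uses $O(1)$ FFTs and prefix sums of length $O(B)$. These take $O(B\log B)$ work and $O(\log B\log\log B)$ span.

There are $O(B)$ online multiplications, each of length $O(\sqrt T)$. They perform the same sequence of operations and run in parallel. Together they take $T\log^{1+o(1)}T$ work and $\sqrt T\log^{1+o(1)}T$ span.

Finally, we apply (8) to each piece in (7), at the cost of two products of length $O(B)$ per piece. A constant number of series products and inversions of length $O(T)$ then give $W_{k_*}[T]$. ∎

### 2.4 An Algorithm with Sublinear Work

To go below $T$ work, we describe the divider by $D$ real numbers and each column by $O(L\log T)$ numbers. Put $\delta=\varepsilon T^{-4}$.

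**Schedules.** At time 0, release a mass $|h_j|$ of particles from each column $j\le0$. The particles follow the walk of Section 2.2. Let $A_k$ be a particle's first arrival time at column $k\ge1$. Let $X_k=A_k+U_k$, where the $U_k$ are independent and uniform on $[0,1)$. The $X_k$ increase strictly as long as they are finite.

A ***schedule*** is a vector $0\le\tau_1\le\dots\le\tau_D\le T$. Set $\tau_k=0$ for $k\le0$. A particle is ***caught*** at the first column $k\ge1$ with $X_k<\tau_k$. Let $C_k(\tau)$ be the total mass caught at columns $1,\dots,k$.

The masses that arrive at and pass column $k$ at time $n$ are denoted $\varphi_k[n]$ and $\psi_k[n]$. They satisfy $\psi_{-D-1}=0$ and
$$\varphi_k=\lambda\psi_{k-1},\qquad \psi_k[n]=\begin{cases}\varphi_k[n]+|h_k|\,\mathbf 1_{n=0},&k\le0,\\ \min\big(1,(n+1-\tau_k)^+\big)\,\varphi_k[n],&k\ge1.\end{cases}\tag{9}$$
Put $\Phi_k(x)=\int_0^x\varphi_k[\lfloor y\rfloor]\,\mathrm dy$. For $k\ge1$, this is the mass that is not caught before column $k$ and has $X_k<x$. In particular, $C_k-C_{k-1}=\Phi_k(\tau_k)$.

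**Definition 2.6.** A schedule is ***$\delta_0$-accurate at horizon $t$*** if $\tau_D\le t$ and, for every $1\le k\le D$,
$$C_k\le H_k+\delta_0,\qquad\text{and}\qquad C_k\ge H_k-\delta_0\ \text{ unless }\tau_k=t.$$

**Lemma 2.7.** *If $\tau$ is $\delta_0$-accurate at horizon $T$, then replacing $F_j$ by $\tilde F_j=\psi_j/(1-z)$ for $|j|\le D$ in (5) changes $v_T(k_*)$ by $O(T\delta_0)$.*

*Proof.* For $k\le0$, we have $\tilde F_k=F_k$. For $k\ge1$, we have $\tilde F_k[n]=(\Phi_k(n+1)-\Phi_k(\tau_k))^+$. This is (4) with $h_k$ replaced by $\tilde h_k=C_k-C_{k-1}$.

If $\tau_k<T$, then $|\tilde h_k-h_k|\le2\delta_0$. If $\tau_k=T$, then $\tilde h_k\le h_k+2\delta_0$, because either $\tau_{k-1}<T$ or $\tilde h_k=0$. In this second case $\tilde F_k$ vanishes on $[0,T)$, and it still does if we raise $\tilde h_k$ to $\max(\tilde h_k,h_k)$.

The update (4) is nonexpansive in the maximum norm, so $|\tilde F_k[n]-F_k[n]|\le2D\delta_0$ for $n<T$. Formula (5) uses only these coefficients and has $O(D)$ terms. ∎

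**Compressing a Column.** Let $\rho=1-1/T$, and use the Hilbert norm $\|f\|^2=\sum_n\rho^{2n}f[n]^2$. Multiplication by $\lambda$ or by $z$ does not increase this norm. By Cauchy–Schwarz,
$$\sum_{n\le T}|f[n]|\le4\sqrt{T+1}\,\|f\|.\tag{10}$$
For an integer $\ell\ge1$, put
$$y_i=\tanh(i/\ell),\qquad x_i=y_i/\rho\qquad\big(|i|\le\ell\lceil1+\ln T\rceil\big).$$
Let $\mathbf e_x=1/(1-xz)$, and let $\mathcal V$ be the span of the $\mathbf e_{x_i}$. It has dimension $m=\Theta(\ell\log T)$ and contains $\mathbf e_0=1$. Let $\Pi_t$ be the orthogonal projection onto $z^t\mathcal V$.

Define $\hat\varphi_k$ and $\hat\psi_k$ by (9), except that
$$\hat\varphi_k=\Pi_{\lfloor\tau_{k-1}\rfloor}(\lambda\hat\psi_{k-1}).$$
The tail of a geometric sequence is geometric, and $1\in\mathcal V$. Hence $\hat\psi_k\in z^{\lfloor\tau_k\rfloor}\mathcal V$, and we store it by its $m$ coordinates.

These coordinates are easy to update. We have $\langle f,\mathbf e_{x_i}\rangle=f(\rho y_i)$, and the Gram matrix is $\Gamma_{ij}=1/(1-y_iy_j)$. Multiplying by $\lambda$ and projecting therefore acts on coordinates by the fixed matrix
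$$\Gamma^{-1}\operatorname{diag}\big(\lambda(\rho y_i)\big)\,\Gamma.$$
The cut at $\tau_k$ multiplies coordinate $i$ by $x_i^{\lfloor\tau_k\rfloor-\lfloor\tau_{k-1}\rfloor}$, where $0^0=1$. It then subtracts $\tau_k-\lfloor\tau_k\rfloor$ times the sum of the coordinates from coordinate 0. So each column step is an affine map of $\mathbb R^m$ that is determined by the schedule and can be applied in $O(m^2)$ work.

**Lemma 2.8.** *Let $\eta=\sqrt T(\tanh1)^\ell$. Then $\|\lambda^d-\Pi_0\lambda^d\|\le\eta$ for all $d\ge1$. For every schedule and all $|k|\le D$, both $\|\hat\varphi_k-\varphi_k\|$ and $\|\hat\psi_k-\psi_k\|$ are at most $(2D+1)M\eta$.*

*Proof.* The map $f(z)\mapsto f(\rho z)$ is an isometry into the Hardy space $\mathcal H^2$ of the unit disk. It sends $\mathbf e_x$ to the reproducing kernel at $y=\rho x$. The orthogonal complement of the kernels at the $y_i$ with $i\ne0$ is $\mathcal B\mathcal H^2$, where $\mathcal B(z)=\prod_{i\ne0}\frac{z-y_i}{1-y_iz}$. So the distance from $\mathbf e_x$ to the span of those $\mathbf e_{x_i}$ is $|\mathcal B(y)|/\sqrt{1-y^2}$.

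For $|x|\le1$, we have $1-y^2\ge1/T$ and $|\operatorname{artanh}y|\le\ln T$. The $i$-th factor of $\mathcal B(y)$ has modulus $\tanh|\operatorname{artanh}y-i/\ell|<1$, and at least $\ell$ of these moduli are at most $\tanh1$. The distance is thus at most $\eta$. Since $z\mathbf e_{x_i}=(\mathbf e_{x_i}-1)/x_i\in\mathcal V$ for $i\neq0$, the series $z\mathbf e_x$ is within $\eta$ of $\mathcal V$. Lemma 2.4(a) now gives the first claim.

Let $t=\lfloor\tau_{k-1}\rfloor$. We claim that $\varphi_k=z^t\sum_{d\ge1}\mu_d\lambda^d$, with $\mu_d\ge0$ and $\sum_d\mu_d\le M$. For $k\le1$, this follows from (9). For $k\ge2$, whether a particle is caught before column $k$ is determined by the $U_j$ and its path up to time $t$. An uncaught particle has $A_{k-1}\ge t$, so it has not reached column $k$ by time $t$. The Markov property at time $t$ proves the claim.

It follows that $\|\varphi_k-\Pi_t\varphi_k\|\le M\eta$, and hence
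$$\|\hat\psi_k-\psi_k\|\le\|\hat\varphi_k-\varphi_k\|\le\|\hat\psi_{k-1}-\psi_{k-1}\|+M\eta.$$
Induction completes the proof. ∎

Choose $\ell=\Theta(L)$ with a large enough constant. By Lemma 2.8 and (10), the compressed columns then give every quantity $C_{k-1}+\Phi_k(x)$ with $x\le T$ to within $\delta/4$. Evaluating $\Phi_k(x)$ amounts to summing $m$ geometric series, in $O(m\log T)$ work and $O(L)$ span.

**Bisection.** Let $N$ be nondecreasing and $M$-Lipschitz on $[x',x'']\subseteq[0,T]$, with $N(x')\le H$. Then $O(L)$ evaluations of $N$ to within $\delta/4$ find a point $x$ such that
$$N(x)\le H,\qquad\text{and}\qquad N(x)\ge H-\delta\ \text{ unless }x=x''.\tag{11}$$
Indeed, a computed value of at most $H-\delta/4$ certifies $N\le H$, and a larger one certifies $N\ge H-\delta/2$. Return $x''$ if it gets the first certificate. Otherwise bisect until the interval has length at most $\delta/(2M)$, and return its left end.

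**Theorem 2.9.** *For every regular problem, $v_T(k_*)$ can be computed to within $\varepsilon$ in $O(\sqrt T L^4)$ work.*

*Proof.* Process the columns from left to right. At column $k\ge1$, choose $\tau_k$ by applying (11) to $N(x)=C_{k-1}+\Phi_k(x)$ on $[\tau_{k-1},T]$, with target $H_k$. This is allowed because $N(\tau_{k-1})=C_{k-1}\le H_{k-1}$. The resulting schedule is $\delta$-accurate at horizon $T$.

By Lemma 2.7, it remains to compute $\sum_{n+n'\le T}\lambda^d[n]\psi_j[n']$ for $k_*\le j\le D$, where $d=j-k_*+1$. Replace $\psi_j$ by $\hat\psi_j$. Replace $\lambda^d$ by $\Pi_0\lambda^d$, whose coordinate vector is $\Gamma^{-1}(\lambda(\rho y_i)^d)_i$. By Lemma 2.8 and (10), this changes the price by at most $T^{O(1)}\eta$, which our choice of $\ell$ makes at most $\delta$.

Each resulting expression is a combination of the $m^2$ sums $\sum_{n+n'\le r}x_i^nx_{i'}^{n'}$, where $r=T-\lfloor\tau_j\rfloor$. Such a sum is the divided difference of $x^{r+2}$ at $1,x_i,x_{i'}$, with derivatives used at repeated points. It takes $O(1)$ operations once the powers $x_i^r$ are known.

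The total error is $O(T\delta)\le\varepsilon$. Inverting $\Gamma$ costs $O(m^3)$, and each column costs $O(m^2+Lm\log T)=O(m^2)$. Since $m=\Theta(L\log T)$, the total work is $O(Dm^2+m^3)=O(\sqrt TL^4)$. ∎

### 2.5 An Algorithm with Polylogarithmic Span

For a given schedule, all compressed columns can be computed by one parallel prefix product of affine maps. The remaining task is to find an accurate schedule from few such evaluations. We extend the horizon in stages.

**One Stage.** Suppose that $\tau^\circ$ is $\delta_0$-accurate at an integer horizon $t_0$, with $\delta_0\le T^{-3}$. We extend it to an integer horizon $t_1=t_0+w\le T$, where $w\ge1$.

Let $k_0$ be the first column with $\tau^\circ_{k_0}=t_0$. If there is none, $\tau^\circ$ is already accurate at horizon $T$. Call a schedule ***admissible*** if it agrees with $\tau^\circ$ before column $k_0$ and its other entries lie in $[t_0,t_1]$. Put
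$$h=\min_{\max(k_0,2)\le k\le D}h_k,\qquad \zeta=\kappa_1\sqrt w,\qquad s=96\zeta,\qquad J=h/s.$$
By (R3), $h=\Omega(T^{-2})$ and $H_{k_0}=O(k_0h)$.

The first lemma bounds the rate at which mass arrives during the stage.

**Lemma 2.10.** *There is a constant $\kappa>0$ such that, if $w\le\kappa t_0/\ln^3T$, then $\varphi_k[n]\le J$ for all admissible schedules, all $k_0\le k\le D$, and all $t_0\le n<t_1$.*

*Proof.* First, $k_0=O(\sqrt{t_0\ln T})$. Indeed, if $k_0\ge3$, then column $k_0-1$ catches a mass of at least $h_{k_0-1}-2\delta_0=\Omega(T^{-2})$ before time $t_0$. By Lemma 2.4(c), this mass is at most $Me^{-(k_0-1)^2/(2t_0)}$.

Let $\bar\varphi=\sum_{j\le0}|h_j|\lambda^{k_0-j}$ describe the arrivals at column $k_0$ when catching is ignored. Let $J_0=\max_{t_0\le n<t_1}\bar\varphi[n]$. Every particle with $A_{k_0}<t_0$ is caught by $\tau^\circ$ at or before column $k_0$. Hence $\sum_{n<t_0}\bar\varphi[n]\le H_{k_0}+\delta_0$, and Lemma 2.4(d) gives
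$$t_0J_0\le\kappa_2\ln T\,(H_{k_0}+\delta_0+wJ_0)+MT^{-9}.$$
For small $\kappa$, the term containing $wJ_0$ is at most $t_0J_0/2$. Therefore
$$J_0=O(k_0h\ln T/t_0)=O\big(h\ln^{3/2}T/\sqrt{t_0}\big),$$
which is at most $J$ if $\kappa$ is small enough.

This proves the bound for $k=k_0$. For $k\ge k_0$, the sequence $\psi_k$ vanishes before $t_0$ and is at most $\varphi_k$. Since $\lambda$ has total mass at most 1, the bound passes to $\varphi_{k+1}$. ∎

Assume from now on that $w\le\kappa t_0/\ln^3T$. The next lemma shows that a walk soon overtakes a divider that advances by one column every $s$ steps.

**Lemma 2.11.** *Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, let $\theta\ge0$, and put*
$$f_\theta(y)=\Pr\big(2(\xi_1+\dots+\xi_d)\ge\min(y,(d-\theta)s)\text{ for all }d\ge1\big).$$
*Then $f_\theta$ is nonincreasing, and $\int_0^wf_\theta(y)\,\mathrm dy\le2\zeta(\theta+1)$.*

*Proof.* Monotonicity is clear. Let $Z_d=\sum_{i\le d}\min(2\xi_i,w)$, and let $I$ be the first $d\ge1$ with $Z_d<(d-\theta)s$. For $I_n=\min(I,n)$, minimality gives $(I_n-1-\theta)s\le Z_{I_n}$. Wald's identity and Lemma 2.4(b) give $\mathbb EZ_{I_n}\le\zeta\,\mathbb EI_n\le(s/2)\,\mathbb EI_n$. Hence $\mathbb EI\le2(\theta+1)$ and $\mathbb EZ_I\le2\zeta(\theta+1)$.

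For $y\le w$, the event defining $f_\theta(y)$ implies $Z_I\ge\min(y,(I-\theta)s)$, and therefore $Z_I\ge y$. Integrating over $y$ proves the claim. ∎

**The Iteration.** For admissible $\tau$, $k_0\le k\le D$, and $x\in[t_0,t_1]$, define
$$N_k(\tau;x)=\operatorname{mass}\{X_k<x,\ \text{or }X_j<\min(\tau_j,x)\text{ for some }1\le j<k\}.$$
Let $H'_k=H_k+\delta_0$. We use four properties of $N_k$.

1. It depends only on $\tau_1,\dots,\tau_{k-1}$ and $x$, and $N_k(\tau;\tau_k)=C_k(\tau)$.
2. We have $N_{k+1}\le N_k$, because $X_{k+1}<x$ implies $X_k<x$.
3. We have $N_k(\tau;t_0)=C_{k_0}(\tau^\circ)\le H'_k$.
4. We have $N_k(\tau;x)=C_{j-1}(\tau)+\Phi_j(x)$, where $j$ is the first column in $[k_0,k)$ with $\tau_j\ge x$, or $j=k$ if there is none. Since $N_k$ is continuous in $x$, it is nondecreasing and $\min(M,J)$-Lipschitz.

One ***round*** maps $\tau$ to a new vector $\tau'$. For all $k\ge k_0$ in parallel, it obtains $\tau'_k$ by applying (11) to $N_k(\tau;\cdot)$ on $[t_0,t_1]$ with target $H'_k$.

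For the analysis, define $\tau^*$ to agree with $\tau^\circ$ before column $k_0$. For $k=k_0,\dots,D$ in turn, let $\tau^*_k$ be the largest $x\in[t_0,t_1]$ with $N_k(\tau^*;x)\le H'_k$. By properties 2 and 3, $\tau^*$ exists and is admissible. Write $N_k^*=N_k(\tau^*;\cdot)$.

An admissible $\tau$ has ***error at most $\gamma$*** if, for all $k\ge k_0$,
$$N^*_k(\tau_k)\le H'_k+\gamma,\qquad\text{and}\qquad N^*_k(\tau_k)\ge H'_k-\gamma\ \text{ unless }\tau_k=t_1.$$
By continuity, $\tau^*$ has error 0.

**Lemma 2.12.** *Let $\tau$ have error at most $\gamma$, and put $\bar\gamma=\max(\gamma,h/4)$. For all $k_0\le k\le D$ and $x\in[t_0,t_1]$:*

*(a) $|N_k(\tau;x)-N_k^*(x)|\le\bar\gamma/4$.*

*(b) If $N_k^*(x)\ge H'_k-\bar\gamma$, then $|N_k(\tau;x)-N_k^*(x)|\le\gamma/4$.*

*Proof.* Put $\theta=2\bar\gamma/h\ge1/2$. For $j\ge k_0$, let $l_j=\min(\tau_j,\tau_j^*)$ and $r_j=\max(\tau_j,\tau_j^*)$. Then
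$$N_j^*(r_j)\le H'_j+\gamma,\qquad\text{and}\qquad N_j^*(l_j)\ge H'_j-\gamma\ \text{ unless }l_j=t_1.\tag{12}$$
If $i>j$ and $N_i^*(y)\ge H'_i-\bar\gamma$, then property 2 and (12) give $N_i^*(y)-N_i^*(r_j)\ge(i-j-\theta)h$. By property 4,
$$N_i^*(y)\ge H'_i-\bar\gamma\ \text{ and }\ i-j>\theta\quad\Longrightarrow\quad y-r_j\ge(i-j-\theta)s.\tag{13}$$

Call a particle *disputed* if it is counted by exactly one of $N_k(\tau;x)$ and $N_k^*(x)$. It suffices to bound the disputed mass. A disputed particle has $X_k\ge x$, and $X_i\ge\min(l_i,x)$ for $k_0\le i<k$. One of the two schedules catches it at some column $j\in[k_0,k)$, with $X_j<x$ and $X_j\in[l_j,r_j)$. Neither schedule catches it at an earlier column.

We claim that
$$X_i-X_j\ge\min\big(x-X_j,\ (i-j-\theta)s\big)\qquad\text{for all }i>j.$$
If $i\ge k$, or if $i<k$ and $l_i=t_1$, then $X_i\ge x$. If $i-j\le\theta$, the claim is trivial. In the remaining case, apply (12) and (13) with $y=l_i$.

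Now $X_i-X_j\le A_i-A_j+1\le2(A_i-A_j)$, and the travel times after column $j$ are independent of the history up to column $j$. So, given that history, a particle caught at $j$ with $X_j=y<x$ is disputed with probability at most $f_\theta(x-y)$.

(a) Under $\tau$, column $j$ catches particles only at times in $[\tau_{j-1},\tau_j)$, and these intervals are disjoint. The same holds under $\tau^*$. By Lemma 2.10, the catching times of each schedule therefore have density at most $J$ on $[t_0,t_1)$. By Lemma 2.11, the disputed mass is at most
$$2J\int_0^wf_\theta(y)\,\mathrm dy\le4J\zeta(\theta+1)\le12J\zeta\theta=\frac{24\zeta\bar\gamma}s=\frac{\bar\gamma}4.$$

(b) By (a), we may assume $\gamma<h/4$, so that $\theta=1/2$. Let $\Phi_j^*$ denote $\Phi_j$ under $\tau^*$. The difference $N_j^*(y)-\Phi_j^*(y)$ is the mass caught before column $j$ and before time $y$, so it is nondecreasing in $y$. By (12), the mass that reaches column $j$ uncaught by $\tau^*$ with $X_j\in[l_j,r_j)$ is therefore
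$$\Phi_j^*(r_j)-\Phi_j^*(l_j)\le N_j^*(r_j)-N_j^*(l_j)\le2\gamma.$$
Applying (13) with $i=k$ and $y=x$ gives $w\ge x-r_j\ge(k-j)s/2$. Hence the disputed mass is at most
$$2\gamma\sum_{1\le d\le2w/s}f_\theta(ds/2)\le\frac{4\gamma}s\int_0^wf_\theta(y)\,\mathrm dy\le\frac{12\zeta\gamma}s\le\frac\gamma4.\qquad∎$$

**Lemma 2.13.** *If $\tau$ has error at most $\gamma$, where $\gamma\ge4\delta$, then $\tau'$ is admissible and has error at most $\gamma/2$. A schedule with error at most $4\delta$ is $(\delta_0+5\delta)$-accurate at horizon $t_1$.*

*Proof.* If $\tau'_{k+1}<t_1$, then $\delta<h_{k+1}$ gives
$$N_k(\tau;\tau'_{k+1})\ge N_{k+1}(\tau;\tau'_{k+1})\ge H'_{k+1}-\delta>H'_k\ge N_k(\tau;\tau'_k).$$
So $\tau'_{k+1}>\tau'_k$, and $\tau'$ is admissible.

Next, either $N_k^*(\tau'_k)<H'_k-\bar\gamma$, or Lemma 2.12(b) gives $N_k^*(\tau'_k)\le H'_k+\gamma/4$. Both cases give the required upper bound.

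For the lower bound, let $\tau'_k<t_1$. Lemma 2.12(a) gives $N_k^*(\tau'_k)\ge H'_k-\delta-\bar\gamma/4\ge H'_k-\bar\gamma$. So part (b) applies, and $N_k^*(\tau'_k)\ge H'_k-\delta-\gamma/4\ge H'_k-\gamma/2$.

For the last claim, take $\gamma=4\delta$ and $x=\tau_k$. If $N_k^*(\tau_k)\ge H'_k-\bar\gamma$, part (b) gives $|C_k(\tau)-N_k^*(\tau_k)|\le\delta$, and the conditions of Definition 2.6 follow. Otherwise $\tau_k=t_1$, and part (a) gives $C_k(\tau)\le H'_k$. The columns before $k_0$ are unchanged. ∎

**Theorem 2.14.** *For every regular problem, including the BOPM call with fixed parameters, $R\ge0$, and $Y>0$, the value $v_T(k_*)$ can be computed to within $\varepsilon$ in $O(\sqrt TL^{11})$ work and $O(L^7)$ span.*

*Proof.* Invert $\Gamma$ by Gaussian elimination in $O(m\log m)$ span. Compute the columns $k\le0$ by one prefix product.

Start at horizon $t_0=\lceil\kappa^{-1}\ln^3T\rceil$. The procedure of Theorem 2.9, with $t_0$ as the upper endpoint, gives a $\delta$-accurate schedule at this horizon. No particle reaches a column $k\ge t_0$ before time $t_0$, so we set $\tau_k=t_0$ directly for those columns. Only $O(\log^3T)$ columns are processed in sequence, each in $O(L^2)$ span.

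Now run stages with $w=\min(T-t_0,\lfloor\kappa t_0/\ln^3T\rfloor)$. Every stage but the last multiplies the horizon by $1+\Omega(\log^{-3}T)$, so there are $O(\log^4T)$ stages.

A stage starts from $\tau^\circ$, which is admissible and has error at most $\max(M,H'_D)=O(\sqrt T)$. By Lemma 2.13, $O(L)$ rounds reduce the error to $4\delta$, and the stage increases $\delta_0$ by $5\delta$. Thus $\delta_0=O(\delta\log^4T)\le\varepsilon T^{-3}$ throughout.

In each round, a parallel prefix product of $O(D)$ affine maps gives all compressed columns, and a prefix sum gives all $C_k$. This takes $O(Dm^3)=O(\sqrt TL^6)$ work and $O(L^2)$ span. By property 4, each bisection makes $O(L)$ evaluations, each with $O(m\log T)$ work and $O(L)$ span. The bisections run in parallel and fit within the same bounds. There are $O(L^5)$ rounds in total.

Finally, compute the price as in Theorem 2.9, handling all columns in parallel. By Lemma 2.7, the error is $O(T\delta_0)+\delta\le\varepsilon$. ∎

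## 3 American Call Option under the Trinomial Option Pricing Model

In the trinomial model (TOPM), $u=e^{V\sqrt{2\Delta t}}$ and $g(k)=Su^{k-k_*}-K$. The stencil is
$$(a,b,c)=e^{-R\Delta t}\big((1-\hat p)^2,\ 2\hat p(1-\hat p),\ \hat p^2\big),\qquad \hat p=\frac{e^{(R-Y)\Delta t/2}-u^{-1/2}}{u^{1/2}-u^{-1/2}}.$$

**Theorem 3.1.** *For fixed parameters with $R\ge0$ and $Y>0$, the bounds of Theorems 2.5, 2.9, and 2.14 hold for the American call under TOPM.*

*Proof.* We have $\hat p=1/2+O(T^{-1/2})$ and $a+b+c=e^{-R\Delta t}$, so (R1) holds. Also
$$a/u+b+cu=e^{-R\Delta t}\big(\hat p\,u^{1/2}+(1-\hat p)u^{-1/2}\big)^2=e^{-Y\Delta t}.$$
By Lemma 2.2, the problem is regular. ∎

## 4 American Put Option under the Black-Scholes-Merton Model

We use the explicit scheme of [1] for a stock without dividends, with its complementarity conditions written as the maximum in (1). Let $\omega=2R/V^2$ and $\Delta\tau=V^2E/(2T)$. Let $\Delta s$ be the step in log-price, and let $r=\Delta\tau/(\Delta s)^2$ be the mesh ratio. Number the columns in order of decreasing price. Then
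$$g(k)=1-\frac SKe^{-(k-k_*)\Delta s},$$
$$a=r\Big(1+\frac{\omega-1}2\Delta s\Big),\qquad b=1-2r-\omega\Delta\tau,\qquad c=r\Big(1-\frac{\omega-1}2\Delta s\Big).$$
The price of the put is $Kv_T(k_*)$.

**Theorem 4.1.** *For fixed parameters with $R>0$ and a fixed mesh ratio $r\in(0,1/2)$, the bounds of Theorems 2.5, 2.9, and 2.14 hold for the American put under this scheme.*

*Proof.* Since $\Delta s=\Theta(T^{-1/2})$ and $a+b+c=1-\omega\Delta\tau$, condition (R1) holds for large $T$. Moreover,
$$ae^{\Delta s}+b+ce^{-\Delta s}=1-\omega\Delta\tau+2r(\cosh\Delta s-1)+r(\omega-1)\Delta s\sinh\Delta s=1+O(T^{-2}).$$
Let $k_s$ be the first column with $g>0$. It is within $O(\sqrt T)$ of $k_*$. For $k\ge k_s$ we have $0<1-g(k)<1$, so
$$(g-Pg)(k)=\omega\Delta\tau+O(T^{-2})=\Theta(1/T)$$
uniformly in $k$.

Formula (2) still applies, and $g(k_s)$ and $|g(k_s-1)|$ are $O(T^{-1/2})$. Hence the first positive $q_k$ occurs at $k_s$ or $k_s+1$. It is $O(1/T)$, and all later terms are $\Theta(1/T)$. The negative terms have total magnitude $O(T^{-1/2})$. Taking $D$ to be a large enough multiple of $\sqrt T$ gives (R2) and (R3), so the problem is regular. The factor $K$ changes the required accuracy only by a constant. ∎

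## 5 Conclusion and Future Work

For fixed parameters, and under the assumptions of Section 1, the three pricing problems of [1] reduce to $O(\sqrt T)$ steps on power series. This lowers both the work and the span of exact pricing. At inverse-polynomial accuracy, it gives $\sqrt T\log^{O(1)}T$ work together with polylogarithmic span.

The results are operation counts. We have not implemented the algorithms or analyzed their rounding errors, and the logarithmic exponents in Theorem 2.14 are not optimized. We leave open whether the exact price can be computed in sublinear work, and whether the method extends to time-dependent coefficients.
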